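# Nonconvex Online Optimization on Symmetric Hadamard Manifolds: Curvature-Independent Regret from Horospherical Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature-independent regret bounds on Hadamard manifolds are known for convex losses. We show that on symmetric Hadamard manifolds the losses need not be convex. It suffices that they are Lipschitz functions of horospherically convex (h-convex) functions, or averages of such functions. On any compact set of diameter $D$ in the manifold of $n\times n$ symmetric positive definite (SPD) matrices, a randomized full-information algorithm has regret at most $2LDn\sqrt T$, where $L$ is the Lipschitz parameter of the class. No bound that is uniform in the curvature improves on this by more than a constant factor. The algorithm samples from the complex Monge–Ampère measure of an envelope of the cumulative loss. We also prove that curvature dependence becomes unavoidable if h-convexity is weakened to geodesic convexity, or if symmetry is dropped.

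## I. Introduction

Covariance matrices, hierarchical embeddings and many other decision variables live on Hadamard manifolds, that is, complete simply connected manifolds of nonpositive curvature. When data arrive sequentially, decisions are judged by their regret, and a basic question is how much regret the geometry costs.

For geodesically convex (g-convex) losses, Riemannian online gradient descent has regret $O(LD\sqrt{\zeta T})$ [1]. Here $\zeta=1+\kappa D$ and the sectional curvature is at least $-\kappa^2$. Sahinoglu and Shahrampour [2] removed $\zeta$ for h-convex losses, with Tyler's $M$-estimator and the Fréchet mean as examples.

Small changes to these examples destroy convexity. One may truncate the loss to reject outliers, fit several centers, or classify by horospheres. The standard tool is then exponential weights on a net. It gives regret
$$O\Big(LD\sqrt{\dim M\,(\zeta+\log T)\,T}\Big),\tag{1}$$
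in which $\zeta$ reappears because balls have exponential volume.

This paper removes both $\zeta$ and $\log T$ for all these problems on symmetric spaces. The key fact is that h-convex functions become plurisubharmonic when lifted to a complex matrix group. The Monge–Ampère energy can then replace entropy as the regularizer, and its range does not depend on volume.

- Section II defines the loss class and the lifting, and proves a stability inequality for Monge–Ampère measures.
- Section III presents the algorithm and proves the regret bound $2LD\sqrt{mT}$. The integer $m$ is unchanged by rescaling the metric and equals $n^2$ for $\mathrm{SPD}(n)$. The section also gives a uniform convergence bound and three lower bounds.
- Section IV applies the result to robust Tyler estimation, robust means and clustering.

### A. Literature Review

**Online Riemannian Optimization.** The monograph [3] surveys the g-convex theory. H-convex functions were introduced in [4], [5], and used online in [2], [6]. With full information, implicit updates give curvature-independent regret for g-convex losses [7], [8]. These arguments all use convexity. Our results show that without convexity, h-convex and g-convex functions differ even under full information.

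**Nonconvex Learning.** In Euclidean space, exponential weights [9] and follow-the-perturbed-leader [10] handle Lipschitz losses. Nonconvex objectives built from Busemann functions occur in classifiers and neural networks [11], [12]. For independent data on symmetric spaces, VC theory controls horospherical half-spaces [13]. That argument covers neither adversarial data nor the infinite-dimensional family of all h-convex functions. We know of no earlier curvature-independent regret bound for the class studied here.

**Pluripotential Theory.** Our analytic tools are classical. They are the Monge–Ampère operator and balayage [14], comparison of total masses [15], weighted envelopes and the Aubin–Mabuchi energy [16], and Cauchy–Schwarz estimates for that energy [17]. The use of Dirichlet forms that are stable under Lipschitz composition follows [18]. The link between invariant plurisubharmonic functions and g-convexity appears in [19]. Our contribution is to turn these tools into a regret bound. We prove the noncompact versions that we need.

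## II. Problem Formulation

### A. Online Optimization

Let $X$ be a nonempty compact subset of a Hadamard manifold $M$. In round $t$, the learner chooses a probability measure $\mu_t$ on $X$. The environment chooses a loss $f_t\in C(X)$, knowing $\mu_t$ and the past. The learner then draws $x_t\sim\mu_t$ and observes $f_t$. We set
$$\mathrm{Regret}_T=\sum_{t=1}^T\int f_t\,\mathrm d\mu_t-\min_{u\in X}\sum_{t=1}^Tf_t(u).$$
Randomization is necessary for nonconvex losses, even on an interval [10].

### B. Riemannian Optimization

**Horospherical Structure.** For a unit vector $v\in T_yM$, the Busemann function is
$$B_{y,v}(x)=\lim_{s\to\infty}\big(d(x,\mathrm{Exp}_y(-sv))-s\big).$$
For $c\ge0$, put $B_{y,cv}=cB_{y,v}$.

**Definition II.1 (h-convex function [4]).** A function $h:M\to\mathbb R$ is h-convex if each $y\in M$ has a vector $v_y\in T_yM$ such that $h\ge h(y)+B_{y,v_y}$ on $M$.

Constants, Busemann functions and distances to points are h-convex. So are maxima of h-convex functions.

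**Definition II.2 (Loss class).** Let $\mathcal F(L)$ be the closed convex hull in $C(X)$ of the functions
$$\psi(h_1,\dots,h_k),\qquad k\ge1.$$
Here each *feature* $h_i:M\to\mathbb R$ is h-convex and 1-Lipschitz. The *link* $\psi:\mathbb R^k\to\mathbb R$ is any $(L/\sqrt k)$-Lipschitz function.

Members of $\mathcal F(L)$ are $L$-Lipschitz, and the class is closed under negation. It contains every $L$-Lipschitz h-convex function. Links need not be convex or monotone.

**Complex Models.** Let $G\subseteq\mathrm{GL}_n(\mathbb C)$ be a connected complex algebraic subgroup that is closed under $g\mapsto g^*$. Put $U=G\cap\mathrm U(n)$ and $\pi(g)=g^*g$. Then $N=\pi(G)$ is totally geodesic in the Hermitian positive definite matrices, with the distance
$$d(\Sigma,Y)=\|\log(Y^{-1/2}\Sigma Y^{-1/2})\|_F.$$
We also allow finite products of such triples $(G,U,N)$, with the metric of each factor rescaled arbitrarily.

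**Definition II.3 (Complex model).** The manifold $M$ has a model of size $m$ if it is isometric to a totally geodesic submanifold of such an $N$ with $\dim_{\mathbb C}G=m$.

Taking $G=\mathrm{GL}_n(\mathbb C)$ gives $m=n^2$ for $\mathrm{SPD}(n)$, and sizes add under products.

Every symmetric Hadamard manifold has a model with $m\le\dim\mathrm{Isom}(M)$. Indeed, its flat factor is a power of $\mathrm{SPD}(1)$. Each remaining irreducible factor embeds, up to scale, through the adjoint representation [20, §2.6], and we take for $G$ the complexified adjoint group.

The Cartan decomposition of $G$ gives two standard facts.

- The map $\pi$ is proper, its fibers are the cosets $Ug$, and $d(\pi(ag),\pi(bg))=d(\pi(a),\pi(b))$.
- Every geodesic of $N$ has the form $s\mapsto\pi(e^{sA}g)$ with $iA\in\mathrm{Lie}(U)$.

We identify a function $\varphi$ on $N$ with its lift $\varphi\circ\pi$. A continuous function on $G$ is *plurisubharmonic* (psh) if it is subharmonic along every holomorphic disc. Put $\rho=d(\pi(I),\cdot)$ and
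$$\mathcal P=\{\varphi:N\to\mathbb R:\ \varphi\text{ is 1-Lipschitz and psh}\},\qquad
\mathcal Q=\{\varphi\in\mathcal P:\ \varphi-\rho\text{ is bounded}\}.$$
Both sets are convex. The set $\mathcal P$ contains the constants. By equicontinuity, it is closed under finite-valued suprema and pointwise limits.

**Lemma II.4 (Lifting).**

1. A continuous psh function $\varphi$ on $N$ with $\varphi-\rho$ bounded above belongs to $\mathcal P$.
2. For every $y\in N$, we have $d(\cdot,y)\in\mathcal Q$.
3. Every 1-Lipschitz h-convex function on $M$ extends to a member of $\mathcal P$.
4. Every member of $\mathcal Q$ is a uniform limit of smooth members of $\mathcal Q$.

*Proof.* (1) The subharmonic function $z\mapsto\varphi(e^{zA}g)$ depends only on $\operatorname{Re}z$. Hence $\varphi$ is convex along geodesics. A convex function on $\mathbb R$ that is bounded above by $|s|+C$ has all its slopes in $[-1,1]$.

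(2) In a single unscaled factor, $d(\pi(g),\pi(b))=2\|(\log\sigma_j)_j\|_2$, where $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $gb^{-1}$. This norm is the maximum, over unit vectors with $a_1\ge\dots\ge a_n$, of
$$\sum_ja_j\log\sigma_j=\sum_{j<n}(a_j-a_{j+1})\log\|\Lambda^j(gb^{-1})\|_{\rm op}+a_n\log|\det(gb^{-1})|.$$
The logarithm of a norm of a holomorphic map is psh, and the last term is pluriharmonic. So the distance is psh. On a product, the distance is a convex nondecreasing function of the factor distances, and is again psh.

(3) Rays of $M$ are rays of $N$. Taking limits in (2) shows that $B_{y,v}$ extends to a member of $\mathcal P$ whenever $\|v\|\le1$. If $h$ is 1-Lipschitz, then $\|v_y\|\le1$, because $B_{y,v}(\mathrm{Exp}_yv)=\|v\|^2$. The function $\sup_{y\in M}(h(y)+B_{y,v_y})$ is the required extension.

(4) Let $\chi$ be a smooth probability density for Haar measure that depends only on $\rho$ and is supported in $\{\rho\le\varepsilon\}$. The function
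$$\varphi_\varepsilon(g)=\int_G\varphi(ag)\chi(a)\,\mathrm da$$
is smooth and psh. It is $U$-invariant because $\chi$ is bi-$U$-invariant and $G$ is unimodular. Since $d(\pi(ag),\pi(g))=\rho(a)$, we have $|\varphi_\varepsilon-\varphi|\le\varepsilon$. Now apply (1). ∎

### C. Monge–Ampère Measures

We use two results of Bedford and Taylor [14] for a continuous psh function $\varphi$ on $G$.

- **(BT1)** The expression $(\mathrm{dd}^c\varphi)^m$ defines a positive Radon measure. It is local in $\varphi$, agrees with the usual wedge product for smooth $\varphi$, and is weakly continuous under locally uniform convergence.
- **(BT2)** For a small coordinate ball $W$, there is a continuous psh function $\tilde\varphi\ge\varphi$ that equals $\varphi$ outside $W$ and satisfies $(\mathrm{dd}^c\tilde\varphi)^m=0$ on $W$.

Let $\operatorname{diam}X\le D$. For $w\in C(X)$, define
$$\mathrm{Env}(w)=\sup\{\varphi\in\mathcal P:\ \varphi\le w\text{ on }X\}.$$

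**Lemma II.5 (Contact set and mass).**

1. The function $\varphi=\mathrm{Env}(w)$ lies in $\mathcal Q$. The measure $(\mathrm{dd}^c\varphi)^m$ is supported on $\pi^{-1}\{x\in X:\varphi(x)=w(x)\}$.
2. There is $V\in(0,\infty)$ such that $\int_G(\mathrm{dd}^c\varphi)^m=V$ for all $\varphi\in\mathcal Q$. Moreover, $\int_G\mathrm{dd}^c\varphi_1\wedge\dots\wedge\mathrm{dd}^c\varphi_m=V$ for all smooth $\varphi_1,\dots,\varphi_m\in\mathcal Q$.

*Proof.* (1) For any $u\in X$,
$$\min_Xw-D+d(\cdot,u)\le\varphi\le w(u)+d(\cdot,u).$$
Thus $\varphi\in\mathcal Q$.

A point outside the lifted contact set lies in a coordinate ball $W$ such that $\max_{\overline W}\varphi\le w\circ\pi$ on the possibly empty set $W\cap\pi^{-1}(X)$. By the maximum principle, the function $\tilde\varphi$ from (BT2) is at most $w\circ\pi$ on $\pi^{-1}(X)$.

The function $v(g)=\max_{a\in U}\tilde\varphi(ag)$ is continuous, psh and $U$-invariant. It satisfies $v\le\rho+C$ everywhere and $v\le w$ on $X$. By Lemma II.4(1), it is a competitor in the envelope. Hence $\varphi\le\tilde\varphi\le v\le\varphi$, and $(\mathrm{dd}^c\varphi)^m=0$ on $W$.

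(2) Let $\varphi\in\mathcal P$, $\varphi'\in\mathcal Q$ and $\varepsilon>0$, and let $W$ be open and relatively compact. For large $C$, the function $\max\{\varphi+C,(1+\varepsilon)\varphi'\}$ equals $\varphi+C$ on $W$. It equals $(1+\varepsilon)\varphi'$ outside a compact set.

Two continuous psh functions that agree outside a compact set have equal mass on relatively compact neighborhoods of that set, by mollification and Stokes' theorem. Therefore
$$\int_W(\mathrm{dd}^c\varphi)^m\le(1+\varepsilon)^m\int_G(\mathrm{dd}^c\varphi')^m.$$
So the total mass is a constant $V$ on $\mathcal Q$, and is at most $V$ on $\mathcal P$.

Part (1) gives $V<\infty$. A small positive multiple of the strictly psh function $\log(1+\operatorname{Tr}g^*g)$ belongs to $\mathcal P$, so $V>0$. For mixed products, compare coefficients in the identity $\int(\sum_is_i\,\mathrm{dd}^c\varphi_i)^m=V(\sum_is_i)^m$, valid for $s_i\ge0$. ∎

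Rescale $\mathrm d^c$ so that $V=1$. For $\varphi\in\mathcal Q$, the push-forward
$$\mathrm{MA}(\varphi)=\pi_*(\mathrm{dd}^c\varphi)^m$$
is then a probability measure on $N$.

Let $S=\mathrm{dd}^c\varphi_1\wedge\dots\wedge\mathrm{dd}^c\varphi_{m-1}$ with smooth $\varphi_i\in\mathcal Q$. For smooth real functions $F,F'$, write
$$\langle F,F'\rangle_S=\int_G\mathrm dF\wedge\mathrm d^cF'\wedge S,\qquad\|F\|_S^2=\langle F,F\rangle_S.$$
The integrand is symmetric and positive semidefinite in $(\mathrm dF,\mathrm dF')$.

**Lemma II.6 (Integration by parts).** Let $a$ be a difference of two smooth members of $\mathcal Q$. Then
$$\|a\|_S^2\le\sup a-\inf a.\tag{2}$$
Moreover, every bounded smooth $F$ with $\|F\|_S<\infty$ satisfies
$$\int_GF\,\mathrm{dd}^ca\wedge S=-\langle F,a\rangle_S.\tag{3}$$

*Proof.* Fix a smooth $\tilde\rho\in\mathcal Q$. Choose a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Then $\chi_R=\theta(\tilde\rho/R)$ has compact support.

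Choose a smooth convex nondecreasing $\beta$ with $\beta''\ge1/(2R)$ on $[R,2R]$ and $\beta'=1$ near $+\infty$. Then $\beta(\tilde\rho)\in\mathcal Q$ and $\mathrm{dd}^c\beta(\tilde\rho)\ge\beta''(\tilde\rho)\,\mathrm d\tilde\rho\wedge\mathrm d^c\tilde\rho$. Lemma II.5(2) gives
$$\|\chi_R\|_S^2\le2\|\theta'\|_\infty^2/R\longrightarrow0.$$

The function $a$ is bounded, and $\mathrm{dd}^ca\wedge S$ is a difference of two probability measures. Put $A_R=\int\chi_R^2\,\mathrm da\wedge\mathrm d^ca\wedge S$. Stokes' theorem and Cauchy–Schwarz give
$$A_R\le2\|a\|_\infty\big(1+\sqrt{A_R}\,\|\chi_R\|_S\big).$$
Thus $A_R$ stays bounded, and $\|a\|_S<\infty$ by Fatou's lemma. Stokes' theorem also gives
$$\int\chi_RF\,\mathrm{dd}^ca\wedge S=-\int\chi_R\,\mathrm dF\wedge\mathrm d^ca\wedge S-\int F\,\mathrm d\chi_R\wedge\mathrm d^ca\wedge S.$$
The last term has absolute value at most $\|F\|_\infty\|\chi_R\|_S\|a\|_S$, which tends to zero. Dominated convergence proves (3). Taking $F=a$ proves (2). ∎

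The next lemma supplies the two inequalities on which the regret analysis rests.

**Lemma II.7 (Monotonicity and stability).**

1. Let $\varphi_1,\dots,\varphi_{T+1}\in\mathcal Q$ and $\mu_t=\mathrm{MA}(\varphi_t)$. Then
$$\sum_{t=1}^T\int(\varphi_{t+1}-\varphi_t)\,\mathrm d\mu_{t+1}\le\int(\varphi_{T+1}-\varphi_1)\,\mathrm d\mu_1.\tag{4}$$
2. Let $\varphi,\varphi'\in\mathcal Q$, and suppose that $\mu=\mathrm{MA}(\varphi)$ and $\mu'=\mathrm{MA}(\varphi')$ are supported on $X$. Then every $f\in\mathcal F(L)$ satisfies
$$\Big(\int f\,\mathrm d(\mu-\mu')\Big)^2\le mL^2D\int(\varphi'-\varphi)\,\mathrm d(\mu-\mu').\tag{5}$$

*Proof.* Under uniform convergence in $\mathcal Q$, the Monge–Ampère measures converge by (BT1), and no mass is lost by Lemma II.5(2). They therefore converge against all bounded continuous functions. Together with Lemma II.4(4), this justifies the reductions to smooth functions below.

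(1) For smooth $\varphi\in\mathcal Q$, put $\omega_0=\mathrm{dd}^c\tilde\rho$ and define the energy
$$E(\varphi)=\frac1{m+1}\sum_{j=0}^m\int(\varphi-\tilde\rho)\,(\mathrm{dd}^c\varphi)^j\wedge\omega_0^{m-j}.$$
Let $b=\varphi'-\varphi$ and $\omega_s=\mathrm{dd}^c(\varphi+sb)$ for $s\in[0,1]$. By the symmetry in (3),
$$\frac{\mathrm d}{\mathrm ds}E(\varphi+sb)=\frac1{m+1}\sum_{j=0}^m\int b\,\big[(j+1)\omega_s^j\wedge\omega_0^{m-j}-j\,\omega_s^{j-1}\wedge\omega_0^{m-j+1}\big]=\int b\,\omega_s^m.$$
The second derivative is $-m\|b\|_S^2\le0$, with $S=\omega_s^{m-1}$. Hence
$$\int b\,\mathrm d\,\mathrm{MA}(\varphi')\le E(\varphi')-E(\varphi)\le\int b\,\mathrm d\,\mathrm{MA}(\varphi).$$
Sum the left inequality over consecutive pairs. Then apply the right inequality to $(\varphi_1,\varphi_{T+1})$.

(2) Inequality (5) is preserved under convex combinations and uniform limits of $f$. By Lemma II.4(3), we may thus take $f=\psi(h_1,\dots,h_k)$ with $h_i\in\mathcal P$.

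Let $\varphi_0=\mathrm{Env}(0)$, which vanishes on $X$, and let $c_i=\min_Xh_i$. Since $h_i-c_i-D\le0$ on $X$, we have $h_i-c_i-D\le\varphi_0$ on $N$. Consequently,
$$a_i=\max\{h_i-c_i,\varphi_0\}-\varphi_0$$
takes values in $[0,D]$. It is a difference of two members of $\mathcal Q$, and it equals $h_i-c_i$ on $X$. So $F=\psi(c_1+a_1,\dots,c_k+a_k)$ is a bounded extension of $f$ to $N$.

We prove (5) for $F$, without using the supports of the measures. We may therefore smooth $\psi$ and all the members of $\mathcal Q$ involved. This preserves the Lipschitz bound of $\psi$ and changes the oscillation of each $a_i$ by $o(1)$. The chain rule and (2) give, for every $S$,
$$\|F\|_S^2\le\frac{L^2}k\sum_{i=1}^k\|a_i\|_S^2\le L^2D+o(1).$$

Put $b=\varphi'-\varphi$ and $S_j=(\mathrm{dd}^c\varphi)^j\wedge(\mathrm{dd}^c\varphi')^{m-1-j}$ for $0\le j<m$. Then
$$(\mathrm{dd}^c\varphi)^m-(\mathrm{dd}^c\varphi')^m=-\sum_j\mathrm{dd}^cb\wedge S_j.$$
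By (3),
$$\int F\,\mathrm d(\mu-\mu')=\sum_j\langle F,b\rangle_{S_j},\qquad\int b\,\mathrm d(\mu-\mu')=\sum_j\|b\|_{S_j}^2.$$
Cauchy–Schwarz and passage to the limit give (5). ∎

## III. Theoretical Analysis

### A. Technical Assumptions

**Assumption III.1.** The manifold $M$ is a symmetric Hadamard manifold with a model of size $m$. The set $X\subseteq M$ is nonempty and compact, with diameter at most $D$.

**Assumption III.2.** Each loss $f_t$ belongs to $\mathcal F(L)$.

The set $X$ need not be convex or connected. The features, their number and the link may all change between rounds. The learner does not need to know how a loss is represented.

### B. Algorithm

> **Algorithm 1: Follow the Envelope**
>
> **Input:** set $X$, horizon $T$, step size $\eta>0$. Set $w_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\varphi_t=\mathrm{Env}(w_t)$.
> 2. Draw $x_t$ from $\mu_t=\mathrm{MA}(\varphi_t)$.
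> 3. Observe $f_t$ and set $w_{t+1}=w_t+\eta f_t$.

By Lemma II.5, $\mu_t$ is a probability measure on $X$. The decisions are therefore feasible, although the envelope is defined on the larger space $N$.

For intuition, take $M=\mathbb R^m$ and $G=(\mathbb C^*)^m$. Then $\mathcal P$ consists of the 1-Lipschitz convex functions, and $\mu_t$ is the law of $\arg\min_{x\in X}\{w_t(x)-\langle z,x\rangle\}$ for $z$ uniform in the unit ball. Algorithm 1 thus generalizes follow-the-perturbed-leader. Its analysis follows the be-the-leader and stability decomposition of [21].

### C. Main Results

**Theorem III.3 (Regret without convexity).** Under Assumptions III.1 and III.2, Algorithm 1 satisfies
$$\mathrm{Regret}_T\le\frac D\eta+\eta\,mL^2DT$$
for every loss sequence. The choice $\eta=1/(L\sqrt{mT})$ gives
$$\mathrm{Regret}_T\le2LD\sqrt{mT}.$$
On $\mathrm{SPD}(n)$, this bound is $2LDn\sqrt T$.

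*Proof.* We have $\varphi_t\le w_t$ on $X$, with equality on $\operatorname{supp}\mu_t$ by Lemma II.5(1). Therefore
$$\varphi_{t+1}-\varphi_t\le\eta f_t\ \text{ on }\operatorname{supp}\mu_t,\qquad
\varphi_{t+1}-\varphi_t\ge\eta f_t\ \text{ on }\operatorname{supp}\mu_{t+1}.\tag{6}$$

Let $\delta_t=\int f_t\,\mathrm d(\mu_t-\mu_{t+1})$. Inequalities (5) and (6) give
$$\delta_t^2\le mL^2D\int(\varphi_{t+1}-\varphi_t)\,\mathrm d(\mu_t-\mu_{t+1})\le\eta\,mL^2D\,\delta_t.$$
Hence $\delta_t\le\eta\,mL^2D$.

Fix $u\in X$. On $X$, we have $\varphi_1=0$ and $\varphi_{T+1}\le\varphi_{T+1}(u)+D\le w_{T+1}(u)+D$. Inequalities (6) and (4) now give
$$\eta\sum_{t=1}^T\int f_t\,\mathrm d\mu_{t+1}\le\int(\varphi_{T+1}-\varphi_1)\,\mathrm d\mu_1\le\eta\sum_{t=1}^Tf_t(u)+D.$$
Divide by $\eta$ and add $\sum_t\delta_t$. ∎

**Remark III.4.** Each loss has oscillation at most $LD$ on $X$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$ the realized regret exceeds the bound by at most $LD\sqrt{T\log(1/\delta)/2}$. The proof also allows any member of $\mathcal P$ to serve as a feature.

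**Corollary III.5 (Uniform convergence).** Under Assumption III.1, let $f_1,\dots,f_T$ be i.i.d. integrable random elements of $C(X)$, with values in $\mathcal F(L)$ and mean $\bar f$. For either choice of sign,
$$\mathbb E\max_{x\in X}\ \pm\Big(\bar f(x)-\frac1T\sum_{t=1}^Tf_t(x)\Big)\le4LD\sqrt{\frac mT}.$$

*Proof.* Apply Theorem III.3 to the losses $\pm(f_t-\bar f)/2\in\mathcal F(L)$. The measure $\mu_t$ is a continuous function of the earlier losses, so the learner's expected loss is zero in every round. ∎

In particular, every empirical risk minimizer has expected excess risk at most $4LD\sqrt{m/T}$.

### D. Lower Bounds

Below, $c$ and $C$ denote positive absolute constants. We use the disjoint-cap construction of [22].

**Lemma III.6.** Let $q_1,\dots,q_K$ be nonnegative continuous functions on $X$, with $K\ge2$. Suppose that the sets $\{q_i>0\}$ are pairwise disjoint and that $\max_Xq_i\ge\gamma>0$ for each $i$. Then, for every algorithm, some sequence of losses of the form
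$$f_A=-L\min\Big\{\gamma,\ \max_{i\in A}q_i\Big\},\qquad A\subseteq\{1,\dots,K\},$$
forces expected regret at least $cL\gamma\sqrt{T\min\{T,\log K\}}$. Here $f_\emptyset=0$.

*Proof.* Draw independent uniform signs $\epsilon_{ti}$, and use $A_t=\{i:\epsilon_{ti}=1\}$ in round $t$. By disjointness, the learner's expected loss is at least $-L\gamma/2$ per round. A maximizer of $q_i$ has total loss $-\frac{L\gamma}2(T+\sum_t\epsilon_{ti})$. The expected regret is thus at least $\frac{L\gamma}2\,\mathbb E\max_i\sum_t\epsilon_{ti}$. The standard lower bound for the maximum of $K$ independent simple random walks completes the proof. ∎

If the $q_i$ are h-convex and 1-Lipschitz on $M$, then $f_A\in\mathcal F(L)$, with a single feature.

**Theorem III.7 (Sharpness).** In each case below there is a compact g-convex set $X$ of diameter $D$ on which the stated bound holds for the worst-case expected regret of every algorithm. In (2) and (3), let $\lambda\ge C$ and $T\ge\lambda$.

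1. *Dimension.* On $\mathrm{SPD}(n)$ with losses in $\mathcal F(L)$, the regret is at least $cLDn\sqrt T$ if $D\le c\sqrt n$ and $T\ge n^2$. For every $D$ and $T\ge n$, it is at least $cLD\sqrt{nT}$.
2. *G-convex features.* On the hyperbolic plane of curvature $-(\lambda/D)^2$, allowing g-convex features in Definition II.2 forces regret at least $cLD\sqrt{\lambda T}$.
3. *No symmetry.* There is a four-dimensional Hadamard manifold with curvature at least $-(\lambda/D)^2$ on which losses in $\mathcal F(L)$ force regret at least $cLD\sqrt{\lambda T}$.

*Proof.* (1) Consider the symmetric matrices with entries $\pm1/n$. They have unit Frobenius norm. At least half of them have operator norm at most $C/\sqrt n$ [23, §4.4]. By Hoeffding's inequality, each has inner product above $0.4$ with at most a fraction $e^{-n^2/25}$ of the family.

Greedy selection, starting from a pair $\pm v$, therefore gives $v_1,\dots,v_K$ with
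$$\log K\ge cn^2,\qquad\|v_i\|_{\rm op}\le C/\sqrt n,\qquad\langle v_i,v_j\rangle\le0.4\quad(i\ne j).$$

On a symmetric space, the Hessian of a unit Busemann function is $\sqrt{-R(\cdot,v)v}$, where $v$ is its gradient. This follows from the description of the Hessian by stable Jacobi fields [24]. On $\mathrm{SPD}(n)$, its eigenvalues are halves of the absolute differences of the eigenvalues of $v$. They are the same at every point. Hence
$$B_{I,v_i}(e^A)\le\langle v_i,A\rangle+\tfrac12\|v_i\|_{\rm op}\|A\|_F^2.$$

Let $X$ be the ball of radius $r=D/2$ about $I$, and put $q_i=(B_{I,v_i}-0.9r)_+$. Then $q_i(e^{rv_i})=0.1r$. If $D\le c\sqrt n$ and $e^A\in X$, then $q_i(e^A)>0$ implies $\langle v_i,A\rangle>0.85r$. This cannot hold for two indices, since $\|v_i+v_j\|_F\le\sqrt{2.8}<1.7$. Apply Lemma III.6.

For arbitrary $D$, repeat the argument in the flat of diagonal matrices, using diagonal entries $\pm1/\sqrt n$. There $B_{I,v_i}(e^A)=\langle v_i,A\rangle$ exactly, and $\log K\ge cn$.

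(2) We use exponential packing, as in [25]. Rescale so that $D=10$ and the curvature is $-\kappa^2$, with $\kappa=\lambda/10$. Let $X$ be the disc of radius $5$ about a point $o$. Draw $K=\lfloor e^\kappa\rfloor$ equally spaced rays from $o$.

Let $H_i$ be the open half-plane beyond the perpendicular to ray $i$ at distance $1$ from $o$. It lies within angle $\arcsin(1/\cosh\kappa)<\pi/K$ of that ray, so the $H_i$ are disjoint. The distance $\tau_i$ to the complement of $H_i$ is g-convex and 1-Lipschitz. It equals $4$ at the point $p_i$ at distance $5$ on ray $i$. Apply Lemma III.6 with $q_i=\tau_i$.

(3) We use a twisted version of the warped products of [26]. Keep the notation of (2), with $\kappa$ now a large free parameter. Fix two smooth functions $\sigma$ and $\vartheta$ that vanish on $(-\infty,1/2]$. Take $\sigma$ convex and positive on $(1/2,\infty)$, with $\sigma'\le1$ and $\sigma''$ bounded. Take $\vartheta$ nondecreasing and equal to $1$ on $[1,\infty)$.

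Let $\ell$ be the distance from $(4,-1)$ to $(-1,4)$ in the planar metric
$$\mathrm d\alpha^2+(1+\sigma(\alpha)\vartheta(\beta))^2\,\mathrm d\beta^2.\tag{7}$$
This metric is complete and dominates the Euclidean one, and it strictly lengthens the straight segment. Hence $\ell>5\sqrt2$. Fix an absolute constant $\varepsilon>0$ with $\ell_0:=5\sqrt2(1+13\varepsilon)<\ell$.

On the product of two hyperbolic planes of curvature $-\kappa^2$, define the complete metric $g_x+\Psi^2g_y$, where
$$\Psi(x,y)=1+\frac\varepsilon2d(o,x)^2+\sum_i\sigma(\tau_i(x))\,\vartheta(\tau_i(y)).$$

*Curvature.* Put $u=\log\Psi$, and take derivatives and norms in the two hyperbolic metrics. At most one summand is nonzero near any point. Also $0\preceq\operatorname{Hess}\tau_i\preceq\kappa$ on $H_i$, and $\Psi\ge c(1+d(o,x))^2$. These facts give
$$\varepsilon\preceq\operatorname{Hess}_x\Psi\preceq C\kappa\Psi,\qquad|\nabla_xu|\le C,\qquad|\Delta_yu|\le C\kappa,\qquad|\nabla_x\nabla_yu|\le C/\Psi.$$

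Decompose bivectors as $\Lambda^2T_x\oplus(T_x\otimes T_y)\oplus\Lambda^2T_y$. Take an orthonormal coframe with horizontal forms $e^a$ and vertical forms $e^\nu$. The mixed connection forms are $\omega^\nu_a=u_ae^\nu$. The structure equations and the Gauss equation show that the curvature operator has diagonal blocks
$$-\kappa^2,\qquad-\frac{\operatorname{Hess}_x\Psi}{\Psi}\otimes\mathrm{Id},\qquad-\frac{\kappa^2+\Delta_yu}{\Psi^2}-|\nabla_xu|^2.$$
Its only off-diagonal block joins the last two summands, and has norm $|\nabla_x\nabla_yu|/\Psi\le C/\Psi^2$. For large $\kappa$,
$$\Big(\frac C{\Psi^2}\Big)^2\le\frac\varepsilon\Psi\cdot\frac{\kappa^2-C\kappa}{\Psi^2}.$$
The operator is therefore negative semidefinite. The manifold is Hadamard, with curvature in $[-C\kappa^2,0]$.

*Caps.* Let $X=\{(x,o):d(o,x)\le5\}$. Projection to the first factor is 1-Lipschitz, so $X$ is g-convex and has diameter $10$. Put $z_i=(o,p_i)$.

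Suppose that $(x,o)\in X$ and $x\notin H_i$. Move simultaneously along the geodesics from $x$ to $o$ and from $o$ to $p_i$. The first coordinate avoids $H_i$, and the second avoids every other $H_j$. Thus $\Psi\le1+13\varepsilon$ along the path, and $d((x,o),z_i)\le\ell_0$.

On the other hand, the signed distances of the two coordinates to $\partial H_i$ define a 1-Lipschitz map into the plane (7). It sends $(p_i,o)$ to $(4,-1)$ and $z_i$ to $(-1,4)$. Hence $d((p_i,o),z_i)\ge\ell$.

The h-convex functions $q_i=(d(\cdot,z_i)-\ell_0)_+$ thus satisfy Lemma III.6 with $\gamma=\ell-\ell_0$ and $K=\lfloor e^\kappa\rfloor$. Take $\kappa=c\lambda$ and rescale. ∎

By (1), the factor $n$ in Theorem III.3 cannot be improved uniformly in $D$. By (2) and (3), the factor $\sqrt\zeta$ in the net bound (1) is necessary once either structural hypothesis is removed. Statement (2) also applies inside $\mathrm{SPD}(2)$, which contains a totally geodesic hyperbolic plane, because distances to closed convex sets are g-convex on the whole manifold.

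## IV. Applications on the SPD Manifold

Let $X\subset\mathrm{SPD}(n)$ be compact with diameter at most $D$. Each bound below is an instance of Theorem III.3 and holds for arbitrary data.

### A. Online Robust Tyler Estimation

For $a\ne0$, the functions $\log(a^\top\Sigma^{-1}a)$ and $n^{-1/2}\log\det\Sigma$ are unit Busemann functions up to additive constants. For any 1-Lipschitz $\psi_t$, the loss
$$f_t(\Sigma)=\psi_t\Big(\log(a_t^\top\Sigma^{-1}a_t)+\tfrac1n\log\det\Sigma\Big)$$
therefore belongs to $\mathcal F(2)$. The regret is at most $4Dn\sqrt T$. The identity link gives the scale-invariant Tyler loss. The link $\min\{s,s_0\}$ gives a truncated, nonconvex version.

Remark III.4 also admits the operator scaling feature $\frac1n\log\det\sum_iA_i^\top\Sigma A_i$, for $n\times n$ matrices with $\sum_iA_i^\top A_i\succ0$. By the Cauchy–Binet formula, its lift is $1/n$ times the logarithm of a sum of squared moduli of polynomials, so it is psh. Monotonicity and homogeneity make it 1-Lipschitz.

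### B. Online Robust Means and Clustering

For $L$-Lipschitz links, the losses $\psi_t(d(\Sigma,Y_t))$ have regret at most $2LDn\sqrt T$. They include redescending versions of the Fréchet mean. The same bound holds for $\psi_t(B_{I,v_t}(\Sigma))$ with $\|v_t\|_F\le1$. This covers hinge and ramp losses for horospherical classification with both labels.

For online $k$-medians, the decision lies in $X^k$ and the loss is $\min_jd(\Sigma_j,Y_t)$. The model has size $kn^2$, the diameter is at most $\sqrt kD$, and the loss lies in $\mathcal F(\sqrt k)$. The regret against the best $k$ centers in $X$ is at most $2k^{3/2}Dn\sqrt T$.

## V. Conclusions

On symmetric Hadamard manifolds, h-convex features give curvature-independent regret under arbitrary Lipschitz links. The statement fails for g-convex features, and it fails on general Hadamard manifolds.

The guarantee concerns regret and not running time. Algorithm 1 solves a Monge–Ampère obstacle problem in each round, and we do not claim an efficient implementation. Whether an offline optimization oracle suffices remains open. So does the exact dimension dependence outside the range of Theorem III.7(1). For $\mathrm{SPD}(n)$ with $D\gg\sqrt n$, our bounds place the optimal factor between $\sqrt n$ and $n$.
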